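# Relaxed Proximal Point Algorithms of Higher Order: Accelerating Newton and Tensor Methods without Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed proximal point algorithm (RPPA) of order $r>1$, the scheme behind the cubic Newton method ($r=2$) and tensor methods. With bounded relaxation parameters, its worst-case error after $N$ iterations is at least of order $1/N^{r}$. The classical way to do better is momentum. We show that long relaxation steps also suffice, in three settings.

(i) For every $r>1$, a predetermined schedule gives the last-iterate rate $O(1/N^{p_r})$ with $p_r>r$. For $r=2$, an explicit schedule gives $O(1/N^{2.14})$.

(ii) For convex functions with Lipschitz $r$-th derivative, an exponent above $r$ is attained with predetermined parameters and just one Newton or tensor step and one extra gradient per iteration.

(iii) If the parameters may depend on the lengths of past steps, the exponent exceeds $1.153\,r$ for every $r$, and exceeds $2.37$ for $r=2$. For $r\ge7$, this is faster than the rate $O(1/N^{r+1})$ of Nesterov's accelerated high-order scheme.

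## 1 Introduction

We consider the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x),\tag{$\mathcal Q$}$$
where $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper, closed and convex, and has a minimizer $x^\star$. Fix a real number $r>1$ and put $\beta=1-1/r$. The *proximal step of order $r$* [17] with parameter $M>0$ maps $x$ to
$$z=\arg\min_y\Big\{f(y)+\frac{M}{r+1}\|y-x\|^{r+1}\Big\}.\tag{1}$$
We also allow inexact steps. A *$\sigma$-step* from $x$ with parameter $M$ is a pair $(z,g)$ with $g\in\partial f(z)$ and
$$\|w-z\|\le\sigma\lambda\|g\|,\qquad\text{where}\quad\lambda=M^{-1/r}\|g\|^{-\beta},\quad w=x-\lambda g.\tag{2}$$
Here $0\le\sigma<1$, and $\lambda g$ means $0$ when $g=0$. The optimality condition of (1) is (2) with $\sigma=0$.

> **Algorithm 1: RPPA of order $r$**
>
> **Input:** $x^0$, $N$, relaxation parameters $\alpha_k$, regularization parameters $M_k$, tolerances $\sigma_k$.
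>
> **For** $k=0,\dots,N-1$:
> 1. Compute a $\sigma_k$-step $(z^k,g^k)$ from $x^k$ with parameter $M_k$.
> 2. Set $x^{k+1}=x^k-\alpha_k\lambda_kg^k$, with $\lambda_k$ as in (2).
>
> **Output:** a $\sigma_N$-step $(z^N,g^N)$ from $x^N$ with parameter $M_N$.

For exact steps, the update is $x^{k+1}=x^k+\alpha_k(z^k-x^k)$. For inexact steps, it is an extragradient update of the kind introduced in [19, 12]. The only vector passed from one iteration to the next is $x^k$.

For $r=1$, Wang, Ma, Yang and Zhou [20] showed that relaxation improves the order of convergence from $1/N$ to $1/N^{\log_2\rho}$, where $\rho=1+\sqrt2$. Their proof identifies RPPA with gradient descent on the Moreau envelope. This leaves open whether relaxation can accelerate proximal methods of higher order, and with them Newton-type methods. We prove that it can, at every order. Table 1 summarizes the results.

| Method | Momentum | Exponent | Case $r=2$ |
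|---|---|---|---|
| Basic proximal and tensor methods [18, 16, 17] | no | $r$ | $2$ |
| Predetermined relaxation (**Theorem 3.1**) | no | $p_r>r$ | $>2.14$ |
| Predetermined, one tensor step per iteration (**Theorem 4.1**) | no | $p_r'>r$ | $>2$ |
| Silver schedule in proximal time (**Theorem 5.1**) | no | $>1.153\,r$ | $>2.37$ |
| Accelerated methods [15, 3, 16, 17] | yes | $r+1$ | $3$ |
| Optimal methods [13, 11, 4] | yes | $(3r+1)/2$ | $3.5$ |

*Table 1: Exponents $p$ in the bound $O(1/N^p)$ on the function value residual.*

### 1.1 Connection with the classical RPPA

An exact step (1) is a classical proximal step $z=\mathrm{Prox}_{\lambda f}(x)$, but $\lambda$ is determined by $f$ and $x$. We think of $\lambda$ as elapsed time.

For $r=1$, a long step is safe because a known amount of time passes before and after it. For $r>1$, a long step may increase the subgradient, which shortens the time covered by the following iterations and can make later long steps unsafe. So safety and speed have to be proved together.

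Our main tool is an exact formula for the slack in the convergence proof. It shows that the subgradient norm can fluctuate only at the price of creating slack. We then construct potentials that count this slack as progress.

### 1.2 Prior arts on stepsize design and high-order methods

Altschuler and Parrilo [1] introduced the silver stepsize schedule for gradient descent, and Grimmer, Shu and Wang [8] concurrently obtained acceleration by long steps. Rules for composing schedules appear in [9, 22], and repeated silver blocks are used in [23]. The silver exponent is optimal among predetermined schedules for gradient descent [21, 10], while adaptive stepsizes can exceed it [14]. All these results concern first-order methods.

Our blocks (Definition 2.1) are a proximal version of the composable schedules of [9, 22] and of [20, Lemma 5.3]. Lemma 2.3 uses the combination of inequalities that underlies the recursive gluing in [1, 9].

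The rate $O(1/N^2)$ of the cubic Newton method is due to Nesterov and Polyak [18]. For general $r$, see [16, 17]. The faster methods in Table 1, like the recent method [5], use momentum or auxiliary sequences. The exponent $(3r+1)/2$ is optimal for methods using $r$ derivatives [2]. The regularized Newton method of [6] has rate $O(1/N^3)$, but under a Lipschitz third derivative, where this is the basic rate. We know of no earlier result in which relaxation improves the exponent $r$ for $r>1$.

### 1.3 Contributions

1. For every $r>1$, we construct a schedule depending only on $r$ and $N$ that accelerates Algorithm 1 in both function value and subgradient norm (Theorem 3.1). No smoothness is assumed.
2. We transfer this acceleration to Newton and tensor methods (Theorem 4.1). The full exponent is kept with $O(\log\log N)$ inner steps. A smaller exponent, still above $r$, is attained with no inner loop.
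3. For exact steps, we obtain explicit exponents whose gain over $r$ grows linearly in $r$ (Theorem 5.1).

### 1.4 Notation and organization

We write $R=\|x^0-x^\star\|$, $t_+=\max\{t,0\}$ and $\nu=\beta/(2-\beta)=(r-1)/(r+1)$. The positive constants $C,c$ may change from line to line. They depend only on $r$ and on the fixed constants defining a schedule.

Section 2 develops a calculus of blocks. Section 3 treats predetermined schedules, Section 4 treats Newton and tensor methods, and Section 5 treats the silver schedule in proximal time. Section 6 concludes.

## 2 Preliminaries

If $g^k=0$, then $x^k=z^k$ is a minimizer. Every $\sigma$-step from a minimizer $x$ has $g=0$, since otherwise $0\le\langle g,z-x\rangle\le-(1-\sigma)\lambda\|g\|^2<0$. We therefore assume that all $g^k\ne0$. In proofs we divide $f$ by the base parameter $M$, so that $M=1$.

We first show that unbounded relaxation parameters are necessary. The example is that of [20, Lemma 2.3].

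**Lemma 2.1 (Lower bound).** *Let $\alpha_k>0$, $S=1+\sum_{k<N}\alpha_k$, $M_k\equiv M$ and $\sigma_k\equiv0$. For every $R>0$ there is an instance with*
$$\|g^N\|=M\Big(\frac R{2S}\Big)^r,\qquad f(z^N)-f(x^\star)=\frac{MR}2\Big(\frac R{2S}\Big)^r.$$

*Proof.* Take $f=M(R/2S)^r\|\cdot\|$ and $\|x^0\|=R$. By induction, $x^k-z^k=x^0/(2S)$ for every $k\le N$. Hence $z^N=x^0/2$. ∎

For any $\sigma$-step, expanding $\|w+\lambda g-y\|^2$ and using $g\in\partial f(z)$ gives
$$\|w-y\|^2+2\lambda(f(z)-f(y))+(1-2\sigma)\lambda^2\|g\|^2\le\|x-y\|^2\qquad\forall y\in\operatorname{dom}f.\tag{3}$$
We single out groups of iterations that satisfy an inequality of the same form.

**Definition 2.1.** Consider consecutive steps of Algorithm 1. Let the first start at $x$, and let the last produce $(z,g,w)$. They form a *$\delta$-block with time $T>0$ and speed $V\ge\|g\|$* if $\|w-z\|\le\delta\|g\|^{1-\beta}$ and
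$$\|w-y\|^2+2T(f(z)-f(y))+(1-\delta)T^2V^2\le\|x-y\|^2\qquad\forall y\in\operatorname{dom}f.\tag{4}$$

By (3), a single $\sigma$-step with $M=1$ is a $2\sigma$-block with $T=\lambda$, $V=\|g\|$ and $TV^\beta=1$. The iterate following a block is $w-ug$, where $u=(\alpha_k-1)\lambda_k$. We call $u$ the *extra step*.

**Lemma 2.2 (Unrelaxed steps).** *Consider $n$ consecutive $\sigma$-steps $(z_i,g_i,w_i,\lambda_i)$, $1\le i\le n$, that start at $x$ and have relaxation parameter $1$. Assume that either $\sigma\le1/8$ and the regularization parameter is constant, or $\sigma=0$. Put*
$$d_i=\lambda_i\|g_i\|,\quad E_i=\lambda_i\|g_i\|^2,\quad t_i=\lambda_1+\dots+\lambda_i,\quad\phi_i=f(z_i)+\sigma E_i.$$

*(a) For $i<n$, we have $\phi_i-\phi_{i+1}\ge(1-3\sigma)E_{i+1}$ and $\|g_i\|^2\ge(1-4\sigma^2)\|g_{i+1}\|^2$.*

*(b) For any $\ell\le\phi_n$, the numbers $q_i=2\lambda_i(f(z_i)-\ell)+(1-2\sigma)d_i^2$ are nonnegative, and*
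$$\|w_n-y\|^2+2t_n(\ell-f(y))+\sum_iq_i\le\|x-y\|^2\qquad\forall y\in\operatorname{dom}f,$$
$$\sum_iq_i\ge(1-4\sigma)\sum_i(t_i^2-t_{i-1}^2)\|g_i\|^2\ge\frac12\sum_it_iE_i.$$

*(c) We have $\sum_i\lambda_i\|g_i\|^\beta\le Ct_n^{1-\beta}\big(\sum_it_iE_i\big)^{\beta/2}$.*

*Proof.* (a) Let $\xi_i=w_i-z_i$. Then $z_i-z_{i+1}=\lambda_{i+1}g_{i+1}+\xi_{i+1}-\xi_i$, so convexity gives
$$f(z_i)-f(z_{i+1})\ge(1-\sigma)E_{i+1}-\sigma\|g_{i+1}\|d_i.$$
If $\sigma>0$, then $d_i$ is a fixed increasing function of $\|g_i\|$, and so $\|g_{i+1}\|d_i\le E_i+E_{i+1}$. This proves the first claim.

Completing the square in $\langle g_i-g_{i+1},z_i-z_{i+1}\rangle\ge0$ gives
$$\|g_{i+1}\|^2-\|g_i\|^2\le\|\xi_{i+1}-\xi_i\|^2/\lambda_{i+1}^2.$$
If $\|g_{i+1}\|\ge\|g_i\|$, the right side is at most $4\sigma^2\|g_{i+1}\|^2$. Otherwise the second claim is trivial.

(b) The first inequality is the sum of (3) over the steps. By (a),
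$$q_i=2\lambda_i(\phi_i-\ell)+(1-4\sigma)\lambda_iE_i\ge(1-4\sigma)\lambda_i\Big(E_i+2\sum_{k>i}E_k\Big).$$
Summing over $i$ gives the rest.

(c) Hölder's inequality bounds the left side by $(\sum t_iE_i)^{\beta/2}(\sum\lambda_it_i^{-\nu})^{1-\beta/2}$. Also $\sum\lambda_it_i^{-\nu}\le t_n^{1-\nu}/(1-\nu)$ and $(1-\nu)(1-\beta/2)=1-\beta$. ∎

The next lemma controls the block that follows an extra step.

**Lemma 2.3.** *There is $\delta_0>0$ such that the following holds for $0\le\delta\le\delta_0$. Let $g\in\partial f(z)$, $G=\|g\|$ and $u\ge0$. Suppose a $\delta$-block with time $b$, speed $V'$ and output $(z',g',w')$ starts at $z-ug+\xi$, where*
$$\|\xi\|\le\delta uG,\qquad\|w'-z'\|\le\delta bV'.\tag{5}$$
*Then*
$$V'\le(1+C\delta)\max\{1,u/b\}\,G.\tag{6}$$
*If moreover $u\le b/2$, then*
$$f(z)-f(z')\ge\frac{b^2V'^2-u^2G^2}{b-u}-C\delta G(uG+bV').\tag{7}$$

*Proof.* Put $\Delta=z-z'$, $\xi'=w'-z'$ and $\varphi=f(z)-f(z')$. By convexity, $\varphi\le\langle g,\Delta\rangle$. Inequality (4) at $y=z$ and at $y=z'$ gives
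$$\|\Delta-\xi'\|^2-2b\varphi+(1-\delta)b^2V'^2\le\|ug-\xi\|^2,\qquad(1-\delta)b^2V'^2\le\|\Delta-ug+\xi\|^2.$$
Let $s=uG+bV'$ and $l=\max\{b,u\}G+bV'\ge s$. The first inequality and $\varphi\le G\|\Delta\|$ imply $\|\Delta\|\le Cl$. Hence
$$\begin{aligned}b^2V'^2&\le u^2G^2+2b\varphi-\|\Delta\|^2+C\delta sl,\\ b^2V'^2&\le u^2G^2-2u\langle g,\Delta\rangle+\|\Delta\|^2+C\delta sl.\end{aligned}\tag{8}$$
Combine these with weights $(1+t)/2$ and $(1-t)/2$, where $t=|b-u|/(b+u)$. This gives
$$b^2V'^2\le u^2G^2+2(b-u)_+\langle g,\Delta\rangle-t\|\Delta\|^2+C\delta l^2\le\max\{b,u\}^2G^2+C\delta l^2.$$
For small $\delta$, (6) follows.

If $u\le b/2$, then $l\le C(b-u)G$ by (6). Averaging the two inequalities in (8) gives $b^2V'^2\le u^2G^2+(b-u)\varphi+C\delta sl$, which proves (7). ∎

Now consider $K$ consecutive blocks with times $T_i$, speeds $V_i$ and outputs $(z_i,g_i,w_i)$, separated by extra steps $u_1,\dots,u_{K-1}$. Put $G_i=\|g_i\|$ and
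$$a_i=\sum_{j\le i}T_j+\sum_{j<i}u_j,\qquad T=a_K,\qquad A=\max_ia_i^2V_i^2,$$
$$\kappa_i=1+\frac{2(a_i+u_i)}{T_{i+1}-u_i}=\frac{a_i+a_{i+1}}{T_{i+1}-u_i}.$$
Define
$$Q=T_1^2V_1^2+\sum_{i<K}\kappa_i\big(T_{i+1}^2V_{i+1}^2-u_i^2G_i^2\big).\tag{9}$$
Since $\kappa_i(T_{i+1}^2-u_i^2)=a_{i+1}^2-a_i^2$, summation by parts gives the slack formula mentioned in Section 1.1:
$$Q=T^2V_K^2+\sum_{i<K}\Big[a_i^2(V_i^2-V_{i+1}^2)-\kappa_iu_i^2(G_i^2-V_{i+1}^2)\Big].\tag{10}$$

**Lemma 2.4 (Concatenation).** *Let these be $\delta$-blocks with $\delta\le\delta_0$, the first starting at $x$. Assume that for every $i<K$,*
$$0\le u_i\le T_{i+1}/2,\quad u_iG_i\le T_iV_i,\quad\|w_i-z_i\|\le\delta u_iG_i,\quad\|w_{i+1}-z_{i+1}\|\le\delta T_{i+1}V_{i+1}.$$
*Then, for all $y\in\operatorname{dom}f$,*
$$\|w_K-y\|^2+2T(f(z_K)-f(y))+Q-CK\delta A\le\|x-y\|^2.$$

*Proof.* Each extra step satisfies
$$\|w_i-u_ig_i-y\|^2+2u_i(f(z_i)-f(y))-(1+2\delta)u_i^2G_i^2\le\|w_i-y\|^2.$$
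Add these to the $K$ inequalities (4). The distances telescope, and the function values sum to
$$2T(f(z_K)-f(y))+2\sum_{i<K}(a_i+u_i)\big(f(z_i)-f(z_{i+1})\big).$$
Now insert (7). The terms without $\delta$ add up to (9). Each term with $\delta$ is $O(\delta A)$, because $a_iG_i$, $u_iG_i$ and $T_iV_i$ are all at most $\sqrt A$. ∎

## 3 Accelerating RPPA via predetermined schedules

### 3.1 Growth rules

We reduce acceleration to an inequality between real numbers. For a bounded function $\psi:[0,1]\to[1,\infty)$, define the potential
$$\Psi(T,V,G)=TV^\beta\,\psi(1-G^2/V^2).$$
The potential of a block is $\Psi(T,V,\|g\|)$.

**Definition 3.1.** A *growth rule* consists of an integer $K\ge2$, numbers $\theta>K$ and $\varepsilon>0$, and a function $\psi$ with $\varepsilon\sup\psi\le2/5$, such that the following holds for some $c>0$. Whenever positive numbers satisfy
$$V_1\ge G_1\ge V_2\ge\dots\ge V_K\ge G_K,\qquad\Psi(T_i,V_i,G_i)\ge\tau,\qquad u_i=\varepsilon\tau G_i^{-\beta},\tag{11}$$
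the number $Q$ in (9) satisfies
$$Q\ge\max\{T^2V_K^2,\ cA\}\qquad\text{and}\qquad\Psi(T,\sqrt Q/T,G_K)\ge\theta\tau.\tag{12}$$

Write $B=\sup\psi$. The last two conditions in (11) give $u_iG_i^\beta\le\varepsilon B\,T_jV_j^\beta$ for all $i,j$. Together with $G_i\le V_i$, this gives
$$u_iG_i\le\varepsilon B\,T_iV_i,\qquad u_i\le\varepsilon B\,(V_{i+1}/G_i)^\beta\,T_{i+1}.\tag{13}$$
In particular, (11) implies $u_i\le\frac25T_{i+1}$, so $Q$ is well defined.

**Lemma 3.1.** *For every $r>1$ there is a growth rule.*

*Proof.* Take $\psi(\chi)=1+2r\chi^{\beta/2}$, so that $B=2r+1$. Take $\varepsilon=1/(4B)$ and $\theta=K(1+\varepsilon/2)$, with $K$ to be chosen large. Assume (11), and write $G=G_K$ and $\Theta_i=T_iV_i^\beta\ge\tau/B$.

By (13), $u_i\le T_{i+1}/4$ and $u_iG_i\le a_iV_i/4$. Hence
$$\kappa_iu_i^2G_i^2=u_i^2G_i^2+2(a_i+u_i)G_i\cdot u_iG_i\cdot\frac{u_i}{T_{i+1}-u_i}\le\Big(\frac1{16}+\frac5{24}\Big)a_i^2V_i^2\le\frac12a_i^2V_i^2.$$
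Since $0\le1-V_{i+1}^2/G_i^2\le1-V_{i+1}^2/V_i^2$, the $i$-th bracket in (10) is at least $\frac12a_i^2(V_i^2-V_{i+1}^2)$. The $a_i$ increase, so
$$Q\ge T^2V_K^2+\tfrac12a_j^2(V_j^2-V_K^2)\qquad\text{for every }j.$$
This gives the first part of (12) with $c=1/2$. With $X^2=Q-T^2G^2$, it also gives $V_j^2-G^2\le2X^2/a_j^2$.

Next, $u_iG_i^\beta\le\Theta_i/4$ and $G_i\le V_i$ imply $u_i(G_i^\beta-G^\beta)\le\frac14T_i(V_i^\beta-G^\beta)$. We also have $V_i^\beta-G^\beta\le(V_i^2-G^2)^{\beta/2}$ and $\sum T_ia_i^{-\beta}\le\int_0^Tt^{-\beta}dt=rT^{1-\beta}$. Therefore
$$\begin{aligned}\sum_i\Theta_i+(K-1)\varepsilon\tau&=\sum_iT_iV_i^\beta+\sum_{i<K}u_iG_i^\beta\le TG^\beta+\frac54\sum_iT_i(V_i^\beta-G^\beta)\\&\le TG^\beta+2rT^{1-\beta}X^\beta\le\Psi(T,\sqrt Q/T,G).\end{aligned}\tag{14}$$

Define $\eta\in(0,1)$ by $2r\eta^{\beta/2}=\varepsilon/4$. Let $J$ be the number of indices $i<K$ with $1-G_i^2/V_i^2>\eta$. Every other index $i<K$ has $\Theta_i\ge(1-\varepsilon/4)\tau$.

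If $J\le\varepsilon K/8$, the left side of (14) is at least $[(K-1)(1+3\varepsilon/4)-J]\tau$. This is at least $\theta\tau$ when $K\ge16/\varepsilon$.

If $J>\varepsilon K/8$, then $V_1/V_K\ge(1-\eta)^{-J/2}\ge e^{\eta\varepsilon K/16}$, and
$$\Psi(T,\sqrt Q/T,G)\ge T^{1-\beta}Q^{\beta/2}\ge\frac{T_K^{1-\beta}(T_1V_1)^\beta}{\sqrt2}\ge\frac{\tau}{\sqrt2B}\Big(\frac{V_1}{V_K}\Big)^{\beta(1-\beta)}.$$
This lower bound grows exponentially in $K$. It therefore exceeds $\theta\tau$ once $K$ is large enough in terms of $r$. ∎

For the cubic case there is an explicit rule with $K=2$.

**Lemma 3.2.** *For $r=2$, the choice $K=2$, $\varepsilon=1/4$, $\theta=2.1$ and $\psi(\chi)=(1+5\chi)^{1/4}$ is a growth rule.*

*Proof.* Here $\varepsilon B=6^{1/4}/4<2/5$ and $\Psi^4=T^4(6V^2-5G^2)$. By rescaling speeds and times, assume $G_1=\tau=1$, so that $u_1=1/4$. Write
$$a=T_1,\quad b=T_2,\quad s=a+\tfrac14,\quad T=s+b,\quad W=1-V_2^2\in[0,1],\quad P=(a^{-2}-a^2)_+.$$
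By (13), $b\ge5/8$. Formula (10) becomes
$$Q=T^2V_2^2+a^2(V_1^2-1)+\gamma W,\qquad\gamma=\frac{s\,(ab-T/4)}{b-1/4}=s\Big(a-\frac{b+1/4}{4b-1}\Big).$$
Thus $\gamma\ge s(a-\frac7{12})$ always, and $\gamma\ge\gamma_1:=s(a-\frac5{12})$ when $b\ge1$. The hypotheses (11) give
$$6a^2(V_1^2-1)\ge P,\qquad6V_2^2-5G_2^2\ge\max\{b^{-4},1-W\}.$$

We begin with the first part of (12).

- If $a\ge3/5$, then $\gamma\ge a^2/36$. Hence $Q\ge T^2V_2^2$ and $Q\ge a^2V_1^2/36$.
- If $a<3/5$, then $\gamma\ge-(5/12)^2>-0.2$ and $a^2(V_1^2-1)\ge P/6>0.4>a^2$. Hence $Q\ge T^2V_2^2+a^2V_1^2/4$.

For the second part, the fourth power of the new potential is at least
$$F=T^4\max\{b^{-4},1-W\}+T^2(P+6\gamma W).$$
Since $2.1^4<19.5$, it suffices to prove $F\ge19.5$. With $y=b/T\in(0,1)$ and $Z=s^2(P+6\min\{\gamma,0\})$, we have
$$F\ge y^{-4}+Z(1-y)^{-2}.$$

*Case 1: $a\le1/2$.* The tangent to $(1+\frac1{4a})^2$ at $a=1/2$ gives
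$$s^2P=\Big(1+\frac1{4a}\Big)^2-s^2a^2\ge\frac94+3\Big(\frac12-a\Big)-\frac9{64}.$$
Also $6s^2\min\{\gamma,0\}\ge-\frac{81}{32}(\frac7{12}-a)$. Hence $Z\ge243/128>1.898$. At $y=0.591$, the convex function $y^{-4}+1.898(1-y)^{-2}$ has value above $19.54$ and slope of absolute value below $0.02$. It therefore exceeds $19.5$ on $(0,1)$.

*Case 2: $a>1/2$ and $\gamma<0$.* Then $a<7/12$ and $ab<T/4$, so $y<1/2$. Moreover $Z\ge\frac9{16}(2.5-\frac5{12})>1$. The function $y^{-4}+(1-y)^{-2}$ decreases on $(0,1/2]$, so $F\ge20$.

*Case 3: $a>1/2$ and $\gamma\ge0$.* Define
$$H(t)=(1+s/t)^4+(s+t)^2\big[P+6\gamma_1(1-t^{-4})_+\big].$$
Then $F\ge H(t)$, where $t=b$ if $b\le1$, and $t=\min\{b,(1-W)^{-1/4}\}$ if $b>1$. We claim that $H$ is smallest at $t=1$.

For $t<1$, we have $H'(t)=2(s+t)[P-2s(s+t)^2t^{-5}]<0$, because $P\le3.75<2s(s+1)^2$.

For $t>1$, the bounds $t/(s+t)\ge1/(s+1)$ and $t^4-1\ge4(t-1)$ give
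$$\frac{t^5H'(t)}{4(s+t)^2}\ge\Big[6\gamma_1+\frac P{2(s+1)}-s(s+1)\Big]+(t-1)\Big[\frac{2(P+6\gamma_1)}{s+1}-s\Big].$$
If the first bracket is nonnegative, so is the second. The first is nonnegative exactly when $P\ge10s(s+1)(\frac34-a)$. The difference of these two sides is at least
$$a^{-2}+10a^3+\tfrac{13}2a^2-\tfrac{65}8a-\tfrac{75}{32}.$$
At $a=0.59$, this convex function has value above $0.05$ and slope in $(0,0.3)$. So it is positive for $a\ge1/2$, and the claim follows.

Finally,
$$H(1)\ge\Big(1+\frac5{4a}\Big)^2+\frac54\Big(a+\frac54\Big)^2\Big(2a+\frac54\Big).$$
At $a=5/8$, this convex function has value above $19.98$ and slope in $(0,1.4)$. It therefore exceeds $19.8$ for $a\ge1/2$. ∎

### 3.2 Accelerated convergence rates

Fix a growth rule. We now apply it to actual blocks.

**Lemma 3.3.** *There are $\delta_*\in(0,1/2]$ and $C_*\ge1$ with the following property. Let $\delta\le\delta_*$ and $\tau\ge1$. If $K$ consecutive $\delta$-blocks have potentials at least $\tau$ and are separated by extra steps $u_i=\varepsilon\tau G_i^{-\beta}$, then they form a $C_*\delta$-block with potential at least $\theta\tau$.*

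*Proof.* Since $\tau\ge1$, we have $G_i^{1-\beta}\le u_iG_i/\varepsilon$ and $G_i^{1-\beta}\le BT_iV_i$. Thus (5) holds at each junction with $C\delta$ in place of $\delta$.

The bounds (13) did not use $V_{i+1}\le G_i$, so they hold here. Combining them with (6), for $\delta_*$ small,
$$\frac{u_i}{T_{i+1}}\le\frac25(1+C\delta)\max\Big\{1,\frac{u_i}{T_{i+1}}\Big\}\le\frac12\max\Big\{1,\frac{u_i}{T_{i+1}}\Big\}.$$
Hence $u_i\le T_{i+1}/2$. So Lemma 2.4 applies, and (6) gives $V_{i+1}\le(1+C_1\delta)G_i$ for a constant $C_1$.

To restore the ordering in (11), put $k_i=(1+C_1\delta)^{K-i}$ and
$$(\tilde V_i,\tilde G_i)=k_i(V_i,G_i),\qquad(\tilde T_i,\tilde u_i)=k_i^{-\beta}(T_i,u_i).$$
This changes neither the potentials nor the products $u_iG_i^\beta$, so the new numbers satisfy (11). Define $V=\tilde Q^{1/2}/\tilde T$. Since $k_K=1$ and $T\ge\tilde T$, (12) gives $V\ge G_K$ and $\Psi(T,V,G_K)\ge\theta\tau$.

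It remains to check (4). Each of the terms $T_1^2V_1^2$, $\kappa_iT_{i+1}^2V_{i+1}^2$ and $\kappa_iu_i^2G_i^2$ in (9) is at most $4A$. The rescaling changes each of them, and also $T$ and $A$, by a factor $1+O(\delta)$. Here we use $u_i\le T_{i+1}/2$ for the denominator of $\kappa_i$. Since $\tilde Q\ge c\tilde A$, we obtain
$$Q-CK\delta A\ge(1-O(\delta))\tilde Q\ge(1-C_*\delta)T^2V^2.$$
Lemma 2.4 now gives (4). The bound on $\|w-z\|$ is inherited from the last block. ∎

Let $\pi^{(0)}$ be the empty schedule, and define
$$\pi^{(m+1)}=\big[\pi^{(m)},\,1+\varepsilon\theta^m,\,\pi^{(m)},\,\dots,\,1+\varepsilon\theta^m,\,\pi^{(m)}\big]\qquad(K\text{ copies of }\pi^{(m)}).\tag{15}$$

**Theorem 3.1 (Acceleration at every order).** *Let $r>1$ and $p_r=r\log_K\theta>r$. Run Algorithm 1 with $N=K^m-1$, the schedule $\pi^{(m)}$, $M_k\equiv M$ and $\sigma_k\le\delta_*C_*^{-m}/2$. Then*
$$f(z^N)-f(x^\star)\le\frac{CMR^{r+1}}{(N+1)^{p_r}},\qquad\|g^N\|\le\frac{CMR^r}{(N+1)^{p_r}}.\tag{16}$$
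*For $r=2$, exact steps and the schedule $\pi^{(m+1)}=[\pi^{(m)},\,1+2.1^m/4,\,\pi^{(m)}]$, we have $p_2=\log_24.41>2.14$, and (16) holds with $C=\sqrt6$. For each of these schedules, the exponent $p_r$ is tight.*

*Proof.* Each single step is a $\delta_*C_*^{-m}$-block with potential at least $1$. By Lemma 3.3 and induction, the whole run is a $\delta$-block with $\delta\le1/2$ and potential at least $\tau=\theta^m$. For exact steps, $\delta=0$.

Taking $y=x^\star$ in (4) gives $TV\le R/\sqrt{1-\delta}$ and $f(z^N)-f(x^\star)\le R^2/(2T)$. Moreover,
$$\frac1T=\frac{(TV)^{r-1}}{(TV^\beta)^r}\le\Big(\frac B\tau\Big)^r(TV)^{r-1},\qquad\|g^N\|\le\frac{TV}T.\tag{17}$$
Since $\tau^r=(N+1)^{p_r}$, this proves (16). For the rule of Lemma 3.2, $B^2=\sqrt6$.

For tightness, the sums $S_m=1+\sum_k\pi^{(m)}_k$ satisfy $S_{m+1}=KS_m+(K-1)\varepsilon\theta^m$. Hence $S_m=O(\theta^m)$, and Lemma 2.1 matches (16) up to a constant. ∎

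**Remark 3.1.** For arbitrary $N$, take the longest $\pi^{(m)}$ that fits and precede it by unrelaxed steps. By (3), these do not increase the distance to $x^\star$. So (16) holds for all $N$ with a larger constant.

## 4 Accelerating Newton and tensor methods

In this section $r\ge2$ is an integer, and $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz $r$-th derivative. Let $\Omega_x$ be its Taylor polynomial of degree $r$ at $x$. We use two facts from [16]:

- $\|\nabla f(z)-\nabla\Omega_x(z)\|\le L\|z-x\|^r/r!$ for all $z$.
- The function $\Omega_x+\frac M{r+1}\|\cdot-x\|^{r+1}$ is convex when $M\ge L/(r-1)!$.

A *tensor step* with parameter $M$ returns a minimizer $z$ of this function, together with $g=\nabla f(z)$. For $r=2$, it is the cubic Newton step [18]. Part (b) of the next lemma is a version of the local convergence of composite tensor methods [7].

**Lemma 4.1.** *Let $M\ge16L$.*

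*(a) A tensor step is a $\sigma$-step with $\sigma=2L/M$.*

*(b) With $j$ further evaluations of the derivatives of $f$, one can compute a $\sigma$-step with $\sigma=8^{-r^j}$.*

*Proof.* Let $\mathcal J(v)=\|v\|^{r-1}v$. Expanding the inner product shows that
$$\langle\mathcal J(v)-\mathcal J(v'),v-v'\rangle\ge\tfrac12\big(\|v\|^{r-1}+\|v'\|^{r-1}\big)\|v-v'\|^2.\tag{18}$$
Suppose that $\sigma<1$ and
$$\|\nabla f(z)-M\mathcal J(x-z)\|\le\tfrac\sigma4M\|x-z\|^r.\tag{19}$$
Since $g=\nabla f(z)=M\mathcal J(\lambda g)$, (18) gives $\|\lambda g-(x-z)\|\le\frac\sigma2\|x-z\|$. Then $\|x-z\|\le2\lambda\|g\|$, and (2) follows. A tensor step satisfies (19) with $\sigma=2L/M$, which proves (a).

For (b), let $z\ne x$ satisfy (19) with $\sigma\le1/8$. Let $z^+$ minimize the convex function
$$\Omega_z+\frac L{r+1}\|\cdot-z\|^{r+1}+\frac M{r+1}\|\cdot-x\|^{r+1}.$$
Its gradient at $z$ is the vector on the left of (19). By (18), $\|z^+-z\|\le\frac\sigma2\|x-z\|\le\sigma\|x-z^+\|$. The left side of (19) at $z^+$ is at most $2L\|z^+-z\|^r$. So $z^+$ satisfies (19) with $\sigma^r$ in place of $\sigma$. Start from a tensor step and repeat. ∎

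With a single tensor step, a small tolerance requires a large $M$, which slows the method. The next lemma avoids this loss: inaccurate steps followed by equally many accurate steps form an accurate block.

**Lemma 4.2.** *Normalize $L=1/16$. For large $n$, take $n$ tensor steps with parameter $1$ and then $n$ tensor steps with parameter $n^{2/3}$, with relaxation parameter $1$ between them. These steps form a $Cn^{-1/(3r)}$-block with $TV^\beta\ge cn$.*

*Proof.* The two halves have tolerances $\sigma=1/8$ and $\sigma'=n^{-2/3}/8$. Let $(z,g,w)$ be the final output. Then $\|w-z\|\le\sigma'\|g\|^{1-\beta}$, as required. The statement is invariant under replacing $f$ by $s^{-r-1}f(s\,\cdot)$, so assume $\|g\|=1$. We use the notation of Lemma 2.2 for the first half.

*Step 1: the second half.* Let $t$ be its total time. By Lemma 2.2(a), its gradients have squared norm at least $1-Cn^{-1/3}$. Hence $t\le2n^{1-2/(3r)}$. Lemma 2.2(b), (c) with $\ell=f(z)$ give a number $Q_2$ such that
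$$\|w-y\|^2+2t(f(z)-f(y))+Q_2\le\|w_n-y\|^2,\tag{20}$$
$$Q_2\ge(1-Cn^{-1/3})t^2,\qquad t^{1-\beta}Q_2^{\beta/2}\ge cn^{1-2/(3r)}\ge cn^{2/3}.\tag{21}$$
In particular, $Q_2\ge cn^{4/3}$.

Insert $f(z)-f(y)\ge-\|\nabla f(y)\|(\|w-y\|+\sigma't)$ into (20) and complete the square. This gives
$$Q_2\le\|w_n-y\|^2+t^2(\|\nabla f(y)\|+\sigma')^2.$$
Together with (20) and (21), it shows that for large $n$,
$$\|w_n-y\|^2=O(n^{7/6})\quad\Longrightarrow\quad\|\nabla f(y)\|\ge1-O(n^{-1/6})\ \text{ and }\ f(z)\le f(y).\tag{22}$$

*Step 2: the block inequality.* We claim that $f(z)\le\phi_n$. By (20) at $y=z_n$,
$$2t(f(z)-f(z_n))\le\sigma^2d_n^2-Q_2.$$
If the right side is nonpositive, the claim is clear. Otherwise, (21) gives $t\ge d_n^{1-r}=\lambda_n$, and then $f(z)\le f(z_n)+\sigma^2E_n/2\le\phi_n$.

So Lemma 2.2(b), (c) apply to the first half with $\ell=f(z)$. Put $T=t_n+t$ and $Q_*=\sum_{i\le n}q_i+Q_2$. Adding (20), we obtain
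$$\|w-y\|^2+2T(f(z)-f(y))+Q_*\le\|x-y\|^2,$$
$$\sum_{i\le n}t_iE_i\le2Q_*,\qquad T^{1-\beta}Q_*^{\beta/2}\ge cn.$$
Take $V=\max\{1,\sqrt{Q_*}/T\}$, so that $TV^\beta\ge cn$. It remains to prove $Q_*\ge(1-Cn^{-1/(3r)})T^2$. We may assume $Q_*<T^2$. Then $T\ge cn$, and therefore $t_n\ge(1-Cn^{-2/(3r)})T$.

*Step 3: comparison with exact steps.* For $j\le n$, define $\hat z_j=z_j$ and $\hat z_i=\mathrm{Prox}_{\lambda_if}(\hat z_{i-1})$ for $j<i\le n$. The gradients $\hat g_i=\nabla f(\hat z_i)$ have nonincreasing norms, and $f(\hat z_{i-1})-f(\hat z_i)\ge\lambda_i\|\hat g_i\|^2$.

Put $v=\lambda_i(g_i-\hat g_i)$. Monotonicity gives $\langle v,z_i-\hat z_i\rangle\ge0$, so
$$\begin{aligned}\|w_{i-1}-\hat z_{i-1}\|^2&\ge\|w_i-\hat z_i\|^2+2\langle v,w_i-z_i\rangle+\|v\|^2\\&\ge\|w_i-\hat z_i\|^2-\|w_i-z_i\|^2.\end{aligned}$$
Thus the errors add in squares:
$$\|w_i-\hat z_i\|^2\le\eta_j^2:=\sum_{k=j}^nd_k^2\qquad(j\le i\le n).\tag{23}$$

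*Step 4: every $\|g_j\|$ is at least $1/2$.* Suppose $\|g_j\|<1/2$. Then $E_j<1$, and Lemma 2.2(a) with convexity gives
$$\frac58\sum_{k>j}E_k\le\sigma E_j+\|g_j\|\,\|z_j-z_n\|\le1+\sum_{k\ge j}d_k.$$
Since $E_k=d_k^{r+1}$, Young's inequality yields $\sum_{k\ge j}E_k\le Cn$, and so $\eta_j^2\le Cn$. Now (22) with $y=\hat z_n$ gives $\|g_j\|\ge\|\hat g_n\|>1/2$, a contradiction.

Consequently $\lambda_i\le2$, $T\le Cn$ and $\sum t_iE_i\le Cn^2$.

*Step 5: conclusion.* The indices with $t_i\in[n^{5/6},2n^{5/6}]$ satisfy $\sum\lambda_i\ge n^{5/6}-2$. Since $\sum t_i\lambda_i\|g_i\|^2\le Cn^2$, one of them, say $j$, has $\|g_j\|\le Cn^{1/6}$. It also has
$$\eta_j^2=\sum_{k\ge j}\lambda_kE_k\le Cn^{7/6}.$$
So (22) applies to $y=\hat z_n$. For $j\le i\le n$, convexity and (23) give
$$\begin{aligned}f(z_i)-f(z)&\ge f(\hat z_i)-f(\hat z_n)-2\eta_j\|g_j\|\\&\ge(t_n-t_i)\|\hat g_n\|^2-Cn^{3/4}\ \ge\ t_n-t_i-Cn^{5/6}.\end{aligned}$$
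All $q_i$ are nonnegative, so
$$Q_*\ge2\sum_{i>j}\lambda_i(f(z_i)-f(z))\ge(t_n-t_j)^2-\sum_{i>j}\lambda_i^2-Cn^{11/6}\ge t_n^2-Cn^{11/6}.$$
By the bounds on $T$ and $t_n$ in Step 2, this is at least $(1-Cn^{-1/(3r)})T^2$. ∎

**Theorem 4.1 (Newton and tensor methods).** *Let $r\ge2$ be an integer, and let $f$ be convex with $L$-Lipschitz $r$-th derivative.*

*(i) The bounds (16) are attained with $M=16L$, using $O(\log\log N)$ evaluations of the derivatives of $f$ per iteration.*

*(ii) There is $p_r'>r$ such that, for every sufficiently large $N$, there are numbers $\alpha_k\ge1$ and $M_k/L\ge16$, depending only on $r$ and $N$, for which Algorithm 1 with a single tensor step per iteration satisfies*
$$f(z^N)-f(x^\star)\le\frac{CLR^{r+1}}{N^{p_r'}},\qquad\|\nabla f(z^N)\|\le\frac{CLR^r}{N^{p_r'}}.$$

*Proof.* (i) The tolerance in Theorem 3.1 is an inverse polynomial in $N$. Apply Lemma 4.1(b).

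(ii) Normalize $L=1/16$. Fix an integer $D\ge C_*^{3r}$ and put $n=n_0D^m$, where $n_0$ is a large fixed integer. Call the $2n$ steps of Lemma 4.2 a *unit*. By the choice of $n$, every unit is a $\delta_*C_*^{-m}$-block with potential at least $\tau_0=cn\ge1$.

Run $K^m$ units in the pattern (15). Wherever $\pi^{(m)}$ has the entry $1+\varepsilon\theta^j$, give the last step of the corresponding unit the relaxation parameter
$$1+\varepsilon\theta^j\tau_0\,n^{2/(3r)}.$$
The resulting extra step is $\varepsilon\theta^j\tau_0\|g\|^{-\beta}$. By Lemma 3.3, the whole run is a $\frac12$-block with potential at least $\tau_0\theta^m\ge c(D\theta)^m$. It has $2n_0(DK)^m$ steps.

Now (17) gives the claim with $p_r'=r\log(D\theta)/\log(DK)$, which exceeds $r$ because $\theta>K$. Other values of $N$ are handled as in Remark 3.1. ∎

## 5 Accelerating RPPA via a silver schedule in proximal time

We return to real $r>1$, general $f$ and exact steps. Larger exponents are possible if long steps are placed according to elapsed time instead of the iteration count. Fix $\varrho\in(2,\rho)$.

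**Ticks.** A *tick* of length $h$ consists of unrelaxed steps whose parameters $\lambda_k$ sum to $h$. If time $h'>0$ remains, the next step minimizes
$$f(z)+\int_0^{\|z-x\|}\max\{Mt^r,\ t/h'\}\,dt.$$
This is either the step (1) with $\lambda_k\le h'$, or an exact step with $M_k\ge M$ and $\lambda_k=h'$. Subgradient norms do not increase within a tick, so it ends after finitely many steps.

**Runs.** A *run of level $0$* is a tick. A *run of level $j+1$* consists of two runs of level $j$ separated by the extra step $u=(\varrho-2)\varrho^jh$, that is, by $\alpha_k=1+u/\lambda_k$. For $\varrho=\rho$, this would be the silver pattern of [1, 20].

**Stages.** Define
$$\kappa=\frac{1+\varrho}{3-\varrho},\qquad\zeta=\frac{\varrho^2}{2\kappa}\Big(\frac{1+\kappa^\nu}2\Big)^{1/\nu}.$$
Stage $0$ is one step (1). For $m\ge1$, let $\Gamma_{m-1}$ be the norm of the last subgradient of stage $m-1$. Stage $m$ consists of $\lceil\zeta^m\rceil$ runs of level $m$ with $h=M^{-1/r}\Gamma_{m-1}^{-\beta}$. There is no extra step between these runs or between stages.

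This rule needs neither $R$ nor $N$.

**Theorem 5.1.** *Let $r>1$ and*
$$\mu_r=\Big(\frac{1+\rho^{2\nu}}2\Big)^{1/\nu},\qquad\bar p_r=r\Big(1+\frac{\log(\rho/2)}{\log\mu_r}\Big).$$
*For every $p<\bar p_r$ there is $\varrho\in(2,\rho)$ such that, for every $N\ge1$, the output $(z,g)$ of the last stage completed within $N$ steps satisfies*
$$f(z)-f(x^\star)\le\frac{CMR^{r+1}}{N^p},\qquad\|g\|\le\frac{CMR^r}{N^p}.$$
*Here $\bar p_2>2.37$, $\bar p_3>3.52$, and $\bar p_r>1.153\,r$ for all $r$. In particular, $\bar p_r>r+1$ for $r\ge7$.*

*Proof.* As $\varrho\uparrow\rho$, we have $\kappa\uparrow\rho^2$ and $2\zeta\to\mu_r\in[\rho,2+\sqrt2]$. Take $\varrho$ close enough to $\rho$ that $\zeta>1$. Put $\gamma=1-\kappa(\varrho-2)^2$. Then $\gamma>0$ because $\varrho<\rho$, and direct calculation gives $\varrho^2=\kappa+\gamma$.

*Step 1: runs are blocks.* By Lemma 2.2, a tick is a $0$-block with time $h$ and speed $V$ given by $h^2V^2=\sum(t_i^2-t_{i-1}^2)\|g_i\|^2$. All its steps except possibly the last satisfy $\lambda_i\|g_i\|^\beta=1$. By Lemma 2.2(c), it has at most $1+ChV^\beta$ steps.

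For a block with final subgradient norm $G$, define its slack $X=T\sqrt{V^2-G^2}$. Suppose two consecutive runs of level $j$ are $0$-blocks with time $a=\varrho^jh$. Since $u\le a/2$, (6) gives $V_2\le G_1$. Formula (10), in which $T=\varrho a$ and $\kappa_1=\kappa$, becomes
$$Q-T^2G_2^2=X_1^2+\kappa X_2^2+\gamma a^2(G_1^2-G_2^2)\ge0.\tag{24}$$
By Lemma 2.4, the run of level $j+1$ is a $0$-block with $V=\sqrt Q/T$, and (24) is its squared slack. By induction, every run is a $0$-block, and each of its ticks has speed at least the run's final subgradient norm.

*Step 2: the slack bounds the number of steps.* For a run with final subgradient norm $G$, put
$$S=\sum_{\text{ticks}}(V_{\rm tick}^2-G^2)^{\beta/2}.$$
At level $0$, $S=(X/h)^\beta$. At level $j+1$,
$$S\le S_1+S_2+2^j(G_1^2-G_2^2)^{\beta/2}.$$
By (24), $G_1^2-G_2^2\le X^2/(\gamma\varrho^{2j}h^2)$. By (24) and Hölder's inequality,
$$X_1^\beta+X_2^\beta\le\omega X^\beta,\qquad\omega=(1+\kappa^{-\nu})^{1-\beta/2}=2\varrho^{-\beta}\zeta^{\beta/2}.$$
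Hence $S\le s_j(X/h)^\beta$ at level $j$, where $s_0=1$ and $s_{j+1}=\omega s_j+C(2\varrho^{-\beta})^j$. Since $\zeta>1$, we have $s_m\le C\omega^m$.

At level $m$, $X/h=\varrho^m\sqrt{V^2-G^2}$. So the number of steps in such a run is at most
$$2^m+Ch(2^mG^\beta+S)\le C2^m\Big[1+hG^\beta+h\big(\zeta^m(V^2-G^2)\big)^{\beta/2}\Big].\tag{25}$$

*Step 3: the cost of a stage.* Let $J=\lceil\zeta^m\rceil$. By (6) with $u=0$, the runs of stage $m$ satisfy
$$\Gamma_{m-1}\ge V_1\ge G_1\ge V_2\ge\dots\ge G_J=\Gamma_m.$$
Thus $\sum_i(V_i^2-G_i^2)\le\Gamma_{m-1}^2$. By concavity,
$$\sum_i\big(\zeta^m(V_i^2-G_i^2)\big)^{\beta/2}\le J\,\Gamma_{m-1}^\beta.$$
Since $h\Gamma_{m-1}^\beta=1$, summing (25) shows that stage $m$ has at most $C(2\zeta)^m$ steps. The same bound holds for stages $0,\dots,m$ together.

*Step 4: the progress of a stage.* By Lemma 2.4 and (10) with $u_i=0$, stage $m$ is a $0$-block with time $J\varrho^mh$. Taking $y=x^\star$ in (4) shows that stage outputs stay within distance $R$ of $x^\star$, and that
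$$\Gamma_0\le R^r,\qquad\Gamma_m\le R\,\Gamma_{m-1}^\beta(\varrho\zeta)^{-m}.$$
By induction, $\Gamma_m\le(\varrho\zeta)^{r(r-1)}R^r(\varrho\zeta)^{-rm}$. The function value residual is at most $R\Gamma_m$.

Together with Step 3, this proves the bounds with exponent $r\log(\varrho\zeta)/\log(2\zeta)$, which tends to $\bar p_r$ as $\varrho\uparrow\rho$. The numerical claims follow from $\mu_2<2.743$, $\mu_3<2.915$ and $\mu_r\le2+\sqrt2$. ∎

## 6 Conclusion

We have shown that acceleration by relaxation, established in [20] for the quadratic proximal term, holds for proximal point methods of every order. It also holds for Newton and tensor extragradient methods with predetermined parameters. When long steps are scheduled in proximal time, the gain in the exponent is proportional to the order.

Several questions remain open. We do not know the optimal exponents. The gains $p_r-r$ from Lemma 3.1 and $p_r'-r$ from Theorem 4.1 are very small and have not been optimized, and Theorem 5.1 is proved only for exact steps. Theorem 4.1(ii) uses the extragradient update and two values of the regularization parameter, and we do not know whether either can be dropped.
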